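\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\vec{1}}
\newcommand{\Reg}{\mathsf{R}}
\newcommand{\Rind}{\mathsf{R}^{\mathrm{ind}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{The Minimax Regret of Prediction with Data-Dependent Experts\\ under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
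\maketitle

\begin{abstract}
We determine the minimax regret of prediction with expert advice under non-interactive local differential privacy (LDP), in the setting of Jacobsen and Fawaz where the experts may themselves learn from the privatized data. For $T$ rounds, $n$ actions, $m$ experts and $\mu$-Gaussian LDP, their RW-Meta algorithm has the regret bound $O(\sqrt{Tnm\log m}/\mu)$. We show that the factor $\sqrt m$ is unnecessary, and that $\sqrt n$ can be replaced by a factorization norm $\gamma$ of the set of possible gain vectors, which can be exponentially smaller. We then prove that the resulting algorithm is optimal among all non-interactive protocols, for every symmetric gain set and every $\mu\le1$, in two senses. First, for all $T$ and $m$, an approximate version of $\gamma$ gives the minimax regret up to a universal constant. Second, as $T\to\infty$ and then $m\to\infty$, the minimax regret is $(2+O(\mu))\frac{\gamma}{\mu}\sqrt{2T\log m}$. For data-independent experts the leading $2$ becomes $1$. Letting the experts read the privatized data is free in terms of privacy, but in the high-privacy limit it exactly doubles the optimal regret.
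\end{abstract}

\section{Introduction}

An agency that must act on a forecast every week usually has many models to consult, and it finds out only gradually which of them deserves its trust. Prediction with expert advice \citep{cbl} describes this situation as a game of $T$ rounds. In each round, $m$ experts, which we call \emph{learners}, recommend distributions over $n$ actions. A \emph{meta-learner} decides what to play, and a gain vector from a known set $\G\subseteq[0,1]^n$ determines what each action earns. The regret is the amount by which the best learner outperforms the meta-learner.

When the gains describe people, their owners may be willing to release them only through a locally private randomizer. \citet{jf} observed that this model suits learners that adapt to the data, since any number of them can read the same noisy messages without further loss of privacy. Their algorithm RW-Meta selects among such learners when each gain vector is released with isotropic Gaussian noise. Their Theorem~3 bounds its regret by $O(\sqrt{Tnm\log m}/\mu)$, where $\mu$ is the privacy parameter.

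A natural first step is to replace their selection rule by exponential weights. A standard argument then removes the factor $\sqrt m$, and we regard the resulting $O(\sqrt{Tn\log m}/\mu)$ as the bound to beat. It leaves three questions open. Which message should be sent for a given gain set? What is the smallest regret of any protocol? Are learners that read the messages harder to compete with than learners that do not?

\textbf{Contribution 1: Optimal Regret for Each Gain Set.} We combine exponential weights with a factorization mechanism, and call the result Factor-Meta. Its regret is governed by a factorization norm $\gamma(\G)\le\sqrt n$ (Theorem~\ref{thm:upper}). For threshold gains, for example, $\sqrt n$ becomes $\log n$. At short horizons it can pay to accept some bias in return for less noise, and Theorem~\ref{thm:rate} shows that nothing else helps. For every symmetric $\G$, all $T$ and $m$, and all $\mu\le1$, the best such tradeoff equals the minimax regret up to a universal constant, with no logarithmic gap. For $\G=[0,1]^n$ we obtain the minimax rate at every privacy level.

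\textbf{Contribution 2: The Price of Data Dependence.} Theorem~\ref{thm:sharp} identifies the leading constant. With many learners, a long horizon and small $\mu$, the minimax regret is asymptotic to
\[
\frac{2\gamma(\G)}{\mu}\sqrt{2T\log m},
\]
and it is half as large if the advice is fixed in advance. Factor-Meta attains both values. The lower bound uses a population of learners that watch the privacy noise. Some of them hold a constant advantage throughout the game, while the noise hides that advantage from the meta-learner.

\section{Background and Related Work}

\subsection{Related Work}

Most work on private prediction from experts assumes a trusted curator \citep{as,afkt,liye}. We work in the local model of \citet{jf}, and the idea of sharing one stream of messages among all learners is theirs. We improve their regret theorem for RW-Meta. Their results on privacy amplification concern a different algorithm, which we do not revisit.

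Running exponential weights on unbiased estimates of the experts' gains is a classical technique \citep{acfs}. Full-information learning from noisy feedback has been studied by \citet{rm}, \citet{gk} and \citet{bk}. The last of these proves matching rates for additive Gaussian noise. These papers take the noise as given, whereas our lower bounds must hold for every private randomizer.

The closest work on the design of randomizers is by \citet{enu} and \citet{enp}. They characterize the sample complexity of linear queries and of agnostic learning under non-interactive LDP by the approximate $\gamma_2$ norm. Their upper and lower bounds differ by a logarithmic factor in the accuracy and by the logarithm of the number of queries or concepts. We take from them the approximate factorization mechanism, and the plan of building hard distributions from a dual solution. Our problem is different from theirs, and for it we lose neither factor. \citet{nt} show that correlated Gaussian noise is nearly optimal among unbiased mechanisms, and \citet{aft} find exactly optimal unbiased randomizers for the Euclidean ball. Our lower bounds do not assume unbiasedness. Our argument for the cube follows the usual information-theoretic approach to LDP \citep{djw,ullman}. Locally private bandits \citep{zheng,cr} allow the randomizer to be chosen interactively, and fall outside our model.

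We know of no earlier result that gives the leading constant of the regret over all locally private protocols, or that separates data-dependent from data-independent learners in this model.

\subsection{Preliminaries}\label{sec:prelims}

\begin{table}[t]
\centering\small
\caption{Regret against the best of $m$ learners under $\mu$-GLDP, for a symmetric gain set and $\mu\le1$. Here $\tau=\sqrt{\log m/T}/\mu$, $\Gamma_\tau\le\tau\gamma$ and $\gamma\le\sqrt n$. The last two rows take $T\to\infty$ and then $m\to\infty$.}
\medskip
\begin{tabular}{llll}
\toprule
Algorithm & Learners & Regret & Lower bound, all protocols\\
\midrule
RW-Meta & data-dependent & $O(\sqrt{Tnm\log m}/\mu)$ & \\
Exp.\ weights, isotropic noise & data-dependent & $O(\sqrt{Tn\log m}/\mu)$ & \\
\textbf{Factor-Meta} & either kind & $O(T\,\Gamma_\tau)$ & same order (Thm.~\ref{thm:rate})\\
\textbf{Factor-Meta} & data-dependent & $(2+O(\mu))\frac{\gamma}{\mu}\sqrt{2T\log m}$ & same constant (Thm.~\ref{thm:sharp})\\
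\textbf{Factor-Meta} & data-independent & $(1+O(\mu))\frac{\gamma}{\mu}\sqrt{2T\log m}$ & same constant (Thm.~\ref{thm:sharp})\\
\bottomrule
\end{tabular}
\end{table}

Throughout, $n,m\ge2$, logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathcal X$ is the probability simplex in $\R^n$. We write $\osc(y)=\max_iy_i-\min_iy_i$, so that $\ip{x-x'}{y}\le\osc(y)$ for $x,x'\in\mathcal X$. The Euclidean diameter of $\G$ is $\Delta\le\sqrt n$. We call $\G$ \emph{symmetric} if $\one-g\in\G$ whenever $g\in\G$. We call it \emph{balanced} if the relative interior of $\conv\G$ contains a multiple of $\one$. Symmetric sets are balanced, and so is the set of standard basis vectors.

A randomizer $\M$ on $\G$ satisfies $\mu$-Gaussian DP ($\mu$-GDP) if, for all $g,g'\in\G$ and at every false positive rate, testing $\M(g)$ against $\M(g')$ is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$ \citep{drs}. A non-interactive \emph{$\mu$-GLDP protocol} consists of a meta-learner and a fixed sequence $\M_1,\dots,\M_T$ of such randomizers, with independent coins and arbitrary output spaces.

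Once the protocol is fixed, an adversary fixes gains $g_1,\dots,g_T\in\G$ and functions $f_1,\dots,f_m$. In round $t$, learner $j$ advises $x_{t,j}=f_j(Z_1,\dots,Z_{t-1})\in\mathcal X$. The meta-learner sees the earlier messages and all advice so far, and plays a possibly random $x_t\in\mathcal X$. The message $Z_t=\M_t(g_t)$ is then released. Put
\[
R_j=\sum_{t=1}^T\ip{x_{t,j}-x_t}{g_t}.
\]
The \emph{regret} against the best learner in hindsight is $\E\max_jR_j$, and the \emph{pseudo-regret} is $\max_j\E R_j$. Let $\Reg$ be the infimum over protocols of the worst-case regret. Let $\Rind$ be the same quantity when the learners are \emph{data-independent}, meaning that their advice may vary with $t$ but ignores the messages. Both depend on $(\G,T,m,\mu)$, and the minimax pseudo-regret lies between them.

A \emph{factorization} of $\G$ is a triple $(v,A,a)$ with $A\in\R^{n\times d}$, $a\in\R^n$, and $v:\G\to\R^d$ satisfying $\|v(g)-v(g')\|\le1$ for all $g,g'$. Its \emph{scale} $s$ is the largest norm of a row of $A$, and its \emph{bias} is $\beta=\sup_{g}\osc(g-a-Av(g))$. Taking infima over factorizations, define
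\[
\gamma(\G)=\inf\{s:\beta=0\},\qquad \Gamma_\tau(\G)=\inf\{\beta+\tau s\}\quad(\tau>0).
\]
These are variants of the $\gamma_2$ norm and its approximate version. They ignore known offsets and shifts common to all actions, which matters for the leading constant. The choice $v(g)=g/\Delta$, $A=\Delta I$, $a=0$ shows that $\gamma(\G)\le\Delta$.

\section{Optimal Meta-Learning Under LDP}

\subsection{Shaping the Noise: Factor-Meta}

In Algorithm~\ref{alg}, the data holder encodes the gain vector before adding noise. The meta-learner decodes the message and applies exponential weights to the learners' estimated gains.

\begin{algorithm}[ht]
\caption{Factor-Meta}\label{alg}
\begin{algorithmic}
\Require Factorization $(v,A,a)$, privacy level $\mu$, rate $\lambda$, learners $f_1,\dots,f_m$
\State Set $w_j\gets1$ for all $j\in[m]$
\For{$t=1,\dots,T$}
\State Collect the advice $x_{t,j}\gets f_j(Z_1,\dots,Z_{t-1})$
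\State Draw $j_t$ with probability proportional to $w_{j_t}$ and play $x_t=x_{t,j_t}$
\State Receive $Z_t=v(g_t)+z_t$, where $z_t\sim\mathcal N(0,\mu^{-2}I_d)$
\State Update $w_j\gets w_j\exp\big(\lambda\ip{x_{t,j}}{a+AZ_t}\big)$ for all $j$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Utility Analysis}

\begin{theorem}\label{thm:upper}
Fix any $\G\subseteq[0,1]^n$, any $\mu>0$, and a factorization with scale $s$ and bias $\beta$. Let $\omega>0$ be an upper bound on $\osc(a+Av(g))$ over $g\in\G$. Put $\sigma=s/\mu$ and $\bar\sigma=\sqrt{\sigma^2+\omega^2/4}$. With $\lambda=\sqrt{2\log m/T}/\bar\sigma$, Factor-Meta satisfies
\[
\max_j\E R_j\le\beta T+\bar\sigma\sqrt{2T\log m},
\qquad
\E\max_jR_j\le\beta T+(\sigma+\bar\sigma)\sqrt{2T\log m}.
\]
\end{theorem}

All proofs are in the appendix. To compare with RW-Meta, suppose the messages are $\tilde g_t\sim\mathcal N(g_t,\eta^2I_n)$ with $\eta=\Delta/\mu$. Let $X_t$ be the matrix with rows $x_{t,j}$, let $\Sigma_T=\eta^2\sum_tX_tX_t^\top$, and let $\Sigma_T^*=\Sigma_T-m^{-2}(\one^\top\Sigma_T\one)\one\one^\top$. The full bound in Theorem~3 of \citet{jf} is
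\begin{equation}\label{eq:jf}
\Big[\max\Big(\sqrt2,\sqrt{\lambda_{\max}(\Sigma_T^*)/T}\Big)+\sqrt2\Big]\sqrt{2T\log m}.
\end{equation}
The eigenvalue can be of order $m\eta^2T$. Both the worst-case and the instance-dependent form of this bound can be improved without changing the messages.

\begin{corollary}\label{cor:iso}
On the messages $\tilde g_t$, Factor-Meta has regret at most $(2\eta+\frac12)\sqrt{2T\log m}$. A variant with restarts has regret at most $16\,\E\sqrt{(T+V_T)\log m}$, where $\bar x_t=\frac1m\sum_jx_{t,j}$ and
\[
V_T=\eta^2\max_j\sum_{t\le T}\|x_{t,j}-\bar x_t\|^2\le\min\{\lambda_{\max}(\Sigma_T^*),\,2\eta^2T\}.
\]
\end{corollary}

\subsubsection{Privacy Analysis}

The encoding $v$ has sensitivity at most $1$, so $Z_t$ is a $\mu$-GDP release of $g_t$ \citep{drs}. The learners and the meta-learner only post-process these releases. Factor-Meta therefore has the same local guarantee as RW-Meta.

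\subsection{Optimality at Every Horizon}

\begin{theorem}\label{thm:rate}
There is a universal constant $c>0$ such that the following hold for all $T\ge1$ and $m,n\ge2$.
\begin{enumerate}
\item[(a)] If $\G$ is symmetric, $0<\mu\le1$ and $\tau=\sqrt{\log m/T}/\mu$, then
\[
c\,T\,\Gamma_\tau(\G)\le\Rind\le\Reg\le4\,T\,\Gamma_\tau(\G).
\]
\item[(b)] If $\G=[0,1]^n$, then for every $\mu>0$ both $\Rind$ and $\Reg$ are within universal constant factors of $\min\{T,\,(1+\sqrt n/\mu)\sqrt{T\log m}\}$.
\end{enumerate}
\end{theorem}

Part (a) has to handle arbitrary randomizers. The first step is to see that each of them defines an encoding of the kind used in a factorization.

\begin{lemma}\label{lem:embed}
There is a universal constant $C_0$ with the following property. Let $\M$ be $\mu$-GDP on a finite set $\G$, with $\mu\le1$. Let $\nu$ be any mixture of the laws $\M(g)$, and let $k_g$ be the density of $\M(g)$ with respect to $\nu$. Then for all $g,g'\in\G$,
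\[
\|k_g-k_{g'}\|_{L^2(\nu)}^2\le c_\mu:=\mu^2(1+C_0\mu).
\]
\end{lemma}

The second step is duality. For finite $\G$, a \emph{$\tau$-certificate} is a pair $(U,p)$. Here $U\in\R^{n\times\G}$ has all row and column sums equal to zero, $p$ is a distribution whose support is the set of nonzero rows of $U$, and every map $v$ from $\G$ into a Hilbert space satisfies
\begin{equation}\label{eq:cert}
\sum_{i:\,p_i>0}\frac1{p_i}\Big\|\sum_gU_{i,g}v(g)\Big\|^2\le\tau^2\max_{g,g'}\|v(g)-v(g')\|^2 .
\end{equation}
The \emph{value} of the certificate is $\sum_{i,g}U_{i,g}\,g_i$. We write $\|\cdot\|_1$ for the sum of the absolute values of the entries.

\begin{lemma}\label{lem:dual}
Let $\G$ be finite.
\begin{enumerate}
\item[(a)] If $\gamma(\G)>0$, there is a $1$-certificate of value $\gamma(\G)$.
\item[(b)] If $\G$ is symmetric and $\Gamma_\tau(\G)>0$, there is a $\tau$-certificate of value $\Gamma_\tau(\G)$ with $\|U\|_1\le2$ and $U_{i,\one-g}=-U_{i,g}$ for all $i,g$.
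\end{enumerate}
\end{lemma}

Each row of $U$ is a direction in which to perturb the distribution of the gains. The value measures how much these perturbations affect the rewards. Inequality~\eqref{eq:cert}, applied to $v(g)=k_g$, says that on average no randomizer detects them well. The adversary can draw a fresh row in every round, because the learners' advice can change with the row. Only these two averages then matter, and no step of the proof has to discard rows or sort them by size.

\subsection{The Price of Data Dependence}

The regret bound in Theorem~\ref{thm:upper} pays for the noise twice. The meta-learner may follow a learner that looks better than it is, and the best learner may look worse than it is. The second payment is absent from the pseudo-regret, and one might suspect that it comes from the analysis. In fact both payments are necessary.

\begin{theorem}\label{thm:sharp}
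There is a universal constant $C$ such that, for every balanced $\G$ and every $0<\mu\le1$, with $\gamma=\gamma(\G)$,
\begin{align*}
\Big(\frac2\mu-C\Big)\gamma&\le\liminf_{m\to\infty}\liminf_{T\to\infty}\frac{\Reg}{\sqrt{2T\log m}}\le\sup_{m,T}\frac{\Reg}{\sqrt{2T\log m}}\le\Big(\frac2\mu+1\Big)\gamma,\\
\Big(\frac1\mu-C\Big)\gamma&\le\liminf_{m\to\infty}\liminf_{T\to\infty}\frac{\Rind}{\sqrt{2T\log m}}\le\sup_{m,T}\frac{\Rind}{\sqrt{2T\log m}}\le\Big(\frac1\mu+1\Big)\gamma.
\end{align*}
The second line also holds for the minimax pseudo-regret against arbitrary learners.
\end{theorem}

Here is the idea behind the factor of two. Plant a learner whose advice is slightly correlated with the gains. The log-likelihood ratio in its favor behaves like a Brownian motion with drift $1/2$, run for some time $D$, and the learner's total advantage is proportional to $\sqrt D$. A single planted learner stands out among $m$ candidates once $D$ exceeds $2\log m$. However, the log-likelihood ratio stays below a constant for the whole game with probability about $e^{-D/8}$. If we plant a constant fraction of the learners, then some of them remain hidden until $D$ reaches $8\log m$, which gives twice the advantage.

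Planting so many learners would let the meta-learner win by taking a vote. We prevent this by having each learner subtract from its correlation the amount that the meta-learner expects, given the messages so far. This is the step that uses data dependence. The idea is borrowed from the insider of \citet{kyle}, whose trades have mean zero given the public information.

\begin{remark}
The derivation of \eqref{eq:jf} treats $\sum_tX_t\tilde g_t$ as Gaussian with covariance $\Sigma_T$, which is valid when the advice is fixed in advance. Our construction shows that the distinction matters. In the instances of Appendix~\ref{app:dep}, two learners agree with conditional probability $\|p\|^2+O(T^{-1/2})$ in each round. Hence $\lambda_{\max}(\Sigma_T^*)/(\eta^2T)\to1-\|p\|^2$ in probability, and for $\eta\ge\sqrt2$ the mean of \eqref{eq:jf} is at most $(\eta+\sqrt2+o(1))\sqrt{2T\log m}$. For the cube with $n$ even we have $\eta=\sqrt n/\mu$ and $\gamma=\sqrt{n-1}$ (Section~\ref{sec:eval}), so for small $\mu$ this is below our lower bound. Thus \eqref{eq:jf}, with its stated constant, does not bound $\E\max_jR_j$ for all data-dependent learners. This does not contradict its order of magnitude.
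\end{remark}

\section{Evaluation on Example Gain Sets}\label{sec:eval}

We evaluate the bounds analytically on three symmetric sets, with $\mu\le1$.

\textbf{The cube.} Let $\G=[0,1]^n$ with $n$ even, and let $\Pi=I-\one\one^\top/n$. The factorization $v(g)=g/\sqrt n$, $A=\sqrt n\,\Pi$, $a=0$ has bias $0$ and scale $\sqrt{n-1}$. Conversely, take any factorization. Let $g$ be a uniformly random binary vector with $n/2$ ones, and put $y=2g-\one$, so that $\E yy^\top=\frac n{n-1}\Pi$. Then $y=A(v(g)-v(\one-g))+e$ with $\osc(e)\le2\beta$. Taking the inner product with $y$ gives
\[
n\le\E\|A^\top y\|+n\beta\le\frac{ns}{\sqrt{n-1}}+n\beta .
\]
Therefore $\gamma=\sqrt{n-1}$ and $\Gamma_\tau=\min\{1,\tau\sqrt{n-1}\}$. In the limit of Theorem~\ref{thm:sharp}, the minimax regret is $(2+O(\mu))\sqrt{2(n-1)T\log m}/\mu$. On this set the isotropic messages of \citet{jf} are optimal, including the leading constant.

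\textbf{Thresholds.} Suppose the actions are ordered levels, and a level earns $1$ when it lies on the correct side of a private threshold. Then $\G$ consists of the indicator vectors of prefixes and suffixes of $[n]$, and $\Delta=\sqrt n$. We use the binary tree of \citet{dnpr} and \citet{css}. With $\ell=\lceil\log_2n\rceil+1$, each prefix or suffix is a disjoint union of at most $\ell$ dyadic intervals, and each action lies in at most $\ell$ of them. This gives $\gamma\le\sqrt2\,\ell$. The regret is $O(\log n\,\sqrt{T\log m}/\mu)$, which improves exponentially in $n$ on the bounds for isotropic noise.

\textbf{Actions with decaying stakes.} Let $\G=\{g:|2g_i-1|\le i^{-1/4}\text{ for all }i\}$, and suppose $2\le\tau^{-2}\le n$. Choose an even $k\in[\tau^{-2}/2,\tau^{-2}]$. Sending only the first $k$ coordinates gives bias at most $k^{-1/4}$ and scale at most $\sqrt2k^{1/4}$. These coordinates also contain a cube of side $k^{-1/4}$, so the first example gives a matching lower bound and $\Gamma_\tau=\Theta(\sqrt\tau)$. In this range the minimax regret is $\Theta\big(T^{3/4}(\log m)^{1/4}/\sqrt\mu\big)$, with no dependence on $n$.

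\medskip\noindent\textbf{Conclusion.} For symmetric gain sets and $\mu\le1$, exponential weights over a Gaussian factorization mechanism is optimal up to a constant at every horizon. With many learners and strong privacy, its leading constant is optimal too. In that regime, allowing the learners to adapt to the messages costs a factor of exactly two in regret.

\appendix
\section{Appendix}

\subsection{Complexity Analysis}

Projecting $v$ onto the row span of $A$ shows that we can take $d\le n$. Apart from evaluating $v$ and running the learners, a round of Factor-Meta costs $O(nd+mn)$ operations, or $O(mn)$ with isotropic noise. No $m\times m$ matrix is stored.

\subsection{Parameter Choice}

For finite $\G$, minimizing $\beta+\tau s$ is a semidefinite program. The variables are $a$, $\beta$, $s$ and the Gram matrix of the rows $A_i$ and the points $v(g)$. The constraints $\|A_i\|^2\le s$, $\|v(g)-v(g')\|^2\le s$ and $\osc(g-a-Av(g))\le\beta$ amount to linear inequalities in these variables. Rescaling $v$ and $A$ turns a solution into a factorization of scale at most $s$.

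\subsection{Limitations and Future Work}

The lower bounds need some hypothesis on $\G$. If one action is best under every $g\in\G$, then always playing it incurs no regret, whatever $\gamma(\G)$ may be. We do not characterize unbalanced sets, and for $\mu>1$ we prove optimality only for the cube. Theorem~\ref{thm:sharp} lets $T$ grow before $m$, and its constants match only as $\mu\to0$.

Our lower bounds concern non-interactive protocols in which the meta-learner sees the learners' advice but not their code, as RW-Meta does. They use advice that changes over time, so they say nothing about regret against a fixed action. Changing the factorization also changes the learners' input. If the learners must receive isotropic noise, Corollary~\ref{cor:iso} is the applicable bound. Finally, we have run no experiments.

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the standard maximal inequality: if $\E e^{uN_j}\le e^{u^2V/2}$ for all $u\in\R$ and $j\in[m]$, then
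\begin{equation}\label{eq:max}
\E\max_j(-N_j)\le\inf_{u>0}\frac{\log m+u^2V/2}{u}=\sqrt{2V\log m}.
\end{equation}

Let $g_t'=a+Av(g_t)$, and define
\[
R_j'=\sum_t\ip{x_{t,j}-x_t}{g_t'},\qquad N_j=\sum_t\ip{A^\top x_{t,j}}{z_t}.
\]
By the definition of the bias, $R_j\le R_j'+\beta T$. The vector $A^\top x_{t,j}$ is a convex combination of rows of $A$ and is determined by earlier messages. Given those messages, the $t$th term of $N_j$ is thus a centered Gaussian with variance at most $\sigma^2$. So $\E N_j=0$, and \eqref{eq:max} applies with $V=\sigma^2T$.

Let $W_t$ be the total weight before round $t$, let $q_t$ be the normalized weights, and let $\E_t$ condition on the earlier messages. Jensen's inequality and then Hoeffding's lemma give
\[
\E_t\log\frac{W_{t+1}}{W_t}\le\frac{\lambda^2\sigma^2}2+\log\sum_jq_{t,j}e^{\lambda\ip{x_{t,j}}{g_t'}}\le\lambda\,\E_t\ip{x_t}{g_t'}+\frac{\lambda^2\bar\sigma^2}2 .
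\]
We have $W_1=m$ and $\log W_{T+1}\ge\lambda\max_j\big(\sum_t\ip{x_{t,j}}{g_t'}+N_j\big)$. Summing over $t$,
\[
\E\max_j(R_j'+N_j)\le\frac{\log m}\lambda+\frac{\lambda T\bar\sigma^2}2=\bar\sigma\sqrt{2T\log m}.
\]
The first claim follows from $\E N_j=0$. The second follows from \eqref{eq:max} and $\max_jR_j'\le\max_j(R_j'+N_j)+\max_j(-N_j)$. \qed

\subsection{Proof of Corollary~\ref{cor:iso}}

The first bound is Theorem~\ref{thm:upper} with $v(g)=g/\Delta$, $A=\Delta I$, $a=0$ and $\omega=1$.

Put $d_{t,j}=x_{t,j}-\bar x_t$, so $\|d_{t,j}\|^2\le2$. The vector $y=e_j-\one/m\in\R^m$ is orthogonal to $\one$ and has norm at most $1$. Hence $\eta^2\sum_t\|d_{t,j}\|^2=y^\top\Sigma_T^*y\le\lambda_{\max}(\Sigma_T^*)$, which proves the bound on $V_T$.

The variant uses the doubling trick. The quantity $V_t$ is known before the action in round $t$ is chosen. Assign round $t$ to epoch $k$, where $k\ge0$ is the least integer with $V_t\le B_k:=4^kT$. At the start of epoch $k$, reset the weights to $1$ and set $\lambda=\sqrt{\log m/B_k}$. After each round, multiply $w_j$ by
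\[
\exp\big(\lambda\ip{d_{t,j}}{\tilde g_t}-\lambda^2\eta^2\|d_{t,j}\|^2/2\big).
\]
Condition on the history at the start of a nonempty epoch, and repeat the previous proof with sums restricted to that epoch. The correction in the exponent cancels the Gaussian moment generating function, so $\E_t\log(W_{t+1}/W_t)\le\lambda\E_t\ip{x_t-\bar x_t}{g_t}+\lambda^2/8$. The correction lowers each final log-weight by at most $\lambda^2B_k/2$. The conditional variances of each noise sum add up to at most $B_k$, so \eqref{eq:max} applies with $V=B_k$. The conditional regret of the epoch is therefore at most
\[
\frac{\log m}\lambda+\frac{\lambda T}8+\frac{\lambda B_k}2+\sqrt{2B_k\log m}\le4\sqrt{B_k\log m}.
\]
The total regret is at most the sum of the regrets of the epochs. The last epoch has $B_k\le\max\{T,4V_T\}$, so $\sum_k\sqrt{B_k}$ over nonempty epochs is at most $4\sqrt{T+V_T}$. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}

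Blackwell's theorem \citep[Theorem~2.10]{drs} states that if one pair of laws is at least as hard to test as another at every false positive rate, then a single Markov kernel maps the second pair to the first. So any two output laws $P,P'$ of $\M$ are the images of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ under one kernel. In particular they are mutually absolutely continuous. By data processing, for every convex $\phi$,
\begin{equation}\label{eq:fdiv}
\E_P\,\phi(dP'/dP)\le\E\,\phi(L),\qquad\text{where }L=e^{\mu N-\mu^2/2},\ N\sim\mathcal N(0,1).
\end{equation}
This holds for every $\mu>0$. Since $\E L^k=e^{k(k-1)\mu^2/2}$, for $\mu\le1$ we have
\[
\E(L-1)^2=\mu^2+O(\mu^4),\qquad\E(L-1)^4=e^{6\mu^2}-4e^{3\mu^2}+6e^{\mu^2}-3=O(\mu^4).
\]

Identify laws with their densities. We must bound $\int(P-P')^2/\nu$. By convexity of $x\mapsto1/x$, it suffices to treat the case where $\nu$ is a single output law $Q$. By \eqref{eq:fdiv} and $\E_Q(P/Q)^2\ge1$,
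\[
\E_P(P/Q-1)^2=\E_Q(P/Q)^3-2\E_Q(P/Q)^2+1\le e^{3\mu^2}-1=O(\mu^2).
\]
Using Cauchy--Schwarz on the second term below, and \eqref{eq:fdiv} on both terms,
\[
\int\frac{(P-P')^2}Q=\E_P\Big(\frac{P'}P-1\Big)^2+\E_P\Big[\Big(\frac{P'}P-1\Big)^2\Big(\frac PQ-1\Big)\Big]\le\mu^2+O(\mu^3).
\]
All implied constants are universal. A convex combination of the $k_g$ equals $1$, so each $k_g$ itself lies in $L^2(\nu)$. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

Extend $\gamma$ and $\Gamma_\tau$ to all matrices $Y\in\R^{n\times\G}$ by defining the bias as $\max_g\osc(Y_{\cdot,g}-a-Av(g))$. The original quantities are their values at the matrix $W$ with $W_{i,g}=g_i$. In part (a) let $F=\gamma$ and $\tau=1$. In part (b) let $F=\Gamma_\tau$.

The function $F$ is a seminorm. It is finite because we can take $v(g)=e_g/\sqrt2$ and $A=\sqrt2Y$, and it is clearly absolutely homogeneous. For subadditivity, take factorizations of $Y_1,Y_2$ with scales $s_1,s_2$, and put $\rho_k=s_k/(s_1+s_2)$. Then
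\[
v=(\sqrt{\rho_1}\,v_1,\sqrt{\rho_2}\,v_2),\qquad A=(A_1/\sqrt{\rho_1},\,A_2/\sqrt{\rho_2}),\qquad a=a_1+a_2
\]
is a factorization of $Y_1+Y_2$ with scale at most $s_1+s_2$ and bias at most $\beta_1+\beta_2$. A block with $s_k=0$ is simply omitted.

By the Hahn--Banach theorem there is a $U$ with $\ip UW=F(W)$ and $\ip UY\le F(Y)$ for all $Y$. Since $F$ vanishes on all matrices $a\one^\top$ and $\one b^\top$, the rows and columns of $U$ sum to zero. In part (b), the matrix with entries $-U_{i,\one-g}$ has the same two properties. Indeed $F$ is invariant under negation and column permutations, and $-\sum_{i,g}U_{i,g}(1-g_i)=\ip UW$. We replace $U$ by the average of the two matrices. Testing against $Y=\frac12\operatorname{sign}(U)$, for which $\Gamma_\tau(Y)\le1$, gives $\|U\|_1\le2$.

It remains to find $p$. For each nonzero row $i$, put $q_i(v)=\|\sum_gU_{i,g}v(g)\|^2$. Let $\mathcal Q$ be the set of vectors $q(v)$ as $v$ ranges over maps of diameter at most $1$. Since $\G$ is finite, we may take these maps to be finite-dimensional. Testing against $Y_{i,g}=\ip{A_i}{v(g)}$, where $A_i$ is a unit vector in the direction of $\sum_gU_{i,g}v(g)$, gives $\sum_i\sqrt{q_i}\le\tau$ on $\mathcal Q$.

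Translating $v$ does not change $q(v)$, so we may place one fixed point of $\G$ at the origin. Then $\mathcal Q$ is a linear image of a compact convex set of Gram matrices. It contains a strictly positive vector, given by $v(g)=e_g/\sqrt2$. Let $q^*$ maximize $\sum_i\sqrt{q_i}$ over $\mathcal Q$, and let $S\le\tau$ be the maximum. The square root has infinite slope at zero, so $q^*$ is strictly positive. First-order optimality gives $\sum_iq_i/\sqrt{q_i^*}\le S$ for all $q\in\mathcal Q$. With $p_i=\sqrt{q_i^*}/S$ we obtain $\sum_iq_i/p_i\le S^2\le\tau^2$. Homogeneity gives \eqref{eq:cert}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

\textbf{Upper bounds.} For (b), use Corollary~\ref{cor:iso} and the trivial bound $T$. For (a), take any factorization. By symmetry,
\[
2\osc(g)=\osc\big(g-(\one-g)\big)\le2\beta+2s,
\]
so we may take $\omega=2\beta+s$. (If this is zero, all actions always tie and there is no regret.) If $\log m\le T$, Theorem~\ref{thm:upper} bounds the regret by
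\[
\beta T+(2s/\mu+\beta+s/2)\sqrt{2T\log m}\le4T(\beta+\tau s).
\]
If $\log m>T$, then $\tau>1$ and every protocol has regret at most $T(\beta+s)\le T(\beta+\tau s)$.

\medskip\noindent\textbf{A reduction to testing.} In all our lower bounds we draw the gains and learners at random and bound the average regret, which is at most the worst-case regret. Neither the gains nor the advice depend on the meta-learner's actions, and rewards are linear. We may therefore average over its coins and assume that it is deterministic. We write $\M P$ for the law of $\M(g)$ when $g\sim P$.

\begin{lemma}\label{lem:test}
Let $\pi$ be a distribution on a finite set of contexts $r$, and let $P_r^\pm$ be finitely supported distributions on $\G$ with means $\frac12\one\pm y_r$. Suppose every $\mu$-GDP randomizer satisfies
\[
\E_{r\sim\pi}\KL(\M P_r^+\,\|\,\M P_r^-)\le\frac{\log m}{3T}.
\]
Then $\Rind\ge\frac T4\,\E_{r\sim\pi}\osc(y_r)$.
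\end{lemma}

\begin{proof}
Let $K=\min\{T,\lfloor\log_2m\rfloor\}$, and split the rounds into $K$ consecutive phases of length at most $\lceil T/K\rceil$. Draw uniform signs $\epsilon_1,\dots,\epsilon_K$ and contexts $r_t\sim\pi$, all independently. In phase $k$, draw $g_t\sim P_{r_t}^{\epsilon_k}$. For each $e\in\{\pm1\}^K$ include a learner who, in phase $k$, advises an action maximizing $e_ky_{r_t,i}$ over $i$. Add duplicates to reach $m$ learners. We reveal the contexts to the meta-learner, so the advice tells it nothing more.

Fix a round $t$ in phase $k$. If $\epsilon_k=\pm1$, the expected loss of playing $x$, relative to learner $\epsilon$, is
\[
\ell^\pm(x)=\max_i(\pm y_{r_t,i})\mp\ip x{y_{r_t}}\ge0,\qquad\text{and}\qquad\ell^+(x)+\ell^-(x)=\osc(y_{r_t}).
\]
The two conditional laws of the earlier contexts and messages differ only within phase $k$. The number of earlier rounds in this phase is zero if $K=T$, and at most $T/K\le3T/(2\log m)$ otherwise. The two laws thus have KL divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Since $r_t$ is independent of the past and of the signs, the expected loss in round $t$ is at least $\frac12(1-\frac12)\E_r\osc(y_r)$.
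\end{proof}

\noindent\textbf{Lower bound in (a).} First let $\G$ be finite, with $\Gamma_\tau(\G)>0$. Take $(U,p)$ from Lemma~\ref{lem:dual}(b). The contexts are the indices of the nonzero rows $U_i$. Let $P_0$ be uniform on $\G$, let $\kappa=1/(8\sqrt{1+C_0})$, and set
\[
\pi_i=\frac{p_i}2+\frac{\|U_i\|_1}{2\|U\|_1},\qquad
P_i^\pm(g)=\frac{P_0(g)}2+\frac{|U_{i,g}|}{2\|U_i\|_1}\pm\frac{\kappa U_{i,g}}{\pi_i}.
\]
Since $\pi_i\ge\|U_i\|_1/4$ and $\kappa\le1/8$, the second term of $P_i^\pm$ dominates the third. So $P_i^\pm$ is a distribution and $P_i^\pm\ge P_0/2$.

The first two terms are invariant under $g\mapsto\one-g$. The means are therefore $\frac12\one\pm y_i$, with $y_i=\frac\kappa{\pi_i}\sum_gU_{i,g}\,g$. The column sums of $U$ vanish, so $\sum_i\pi_iy_i=0$ and
\[
\sum_i\pi_i\osc(y_i)\ge\sum_i\pi_i(y_{i,i}-y_{i,1})=\kappa\,\Gamma_\tau(\G).
\]
Given a randomizer $\M$, let $\nu=\M P_0$, so that $\M P_i^-\ge\nu/2$. Bound KL by $\chi^2$, and then use $\pi_i\ge p_i/2$, inequality \eqref{eq:cert} and Lemma~\ref{lem:embed}:
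\[
\sum_i\pi_i\KL(\M P_i^+\|\M P_i^-)\le\sum_i\frac{8\kappa^2}{\pi_i}\Big\|\sum_gU_{i,g}k_g\Big\|_{L^2(\nu)}^2\le16\kappa^2\tau^2c_\mu\le\frac{\log m}{4T}.
\]
Lemma~\ref{lem:test} gives $\Rind\ge\kappa T\,\Gamma_\tau(\G)/4$.

For infinite $\G$, take a finite symmetric $\delta$-net $\G'\subseteq\G$ in the maximum norm. Rounding to the net extends a factorization of $\G'$ to $\G$ and adds at most $2\delta$ to its bias. So $\Gamma_\tau(\G')\ge\Gamma_\tau(\G)-2\delta$. Apply the finite case to $\G'$ and let $\delta\to0$.

\medskip\noindent\textbf{Lower bound in (b).} Let $r$ be uniform on $[n]$. For $\delta\le1/2$, put $P_r^\pm(g)=2^{-n}(1\pm\delta(2g_r-1))$ on $\{0,1\}^n$, so that $\osc(y_r)=\delta/2$. Now let $g$ be uniform on $\{0,1\}^n$, let $Z=\M(g)$, and put $u_r=\E[2g_r-1\mid Z]$. The law $\M P_r^\pm$ has density $1\pm\delta u_r$ with respect to the law of $Z$. Hence $\KL(\M P_r^+\|\M P_r^-)\le8\delta^2\E u_r^2$. Writing $I$ for mutual information,
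\[
\sum_r\E u_r^2\le2\sum_rI(g_r;Z)\le2I(g;Z)\le2\max_{g,g'}\KL(\M(g)\|\M(g'))\le\mu^2 .
\]
The four steps use Pinsker's inequality, independence of the coordinates, convexity of KL, and \eqref{eq:fdiv}. As also $|u_r|\le1$, the average divergence is at most $8\delta^2\min\{1,\mu^2/n\}$. Lemma~\ref{lem:test} applies with
\[
\delta=\min\Big\{\frac12,\ \max\Big\{1,\frac{\sqrt n}\mu\Big\}\sqrt{\frac{\log m}{24T}}\Big\}
\]
and gives $\Rind\ge T\delta/8$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $\bar c\,\one$ lie in the relative interior of $\conv\G$.

\subsubsection{Upper Bounds}

Write $\bar c\,\one=\E g'$ for a finitely supported random $g'\in\G$. For a factorization with no bias, each $g\in\G$ differs from $A(v(g)-\E v(g'))$ by a multiple of $\one$. So $\osc(g)\le2s$, and consequently
\begin{equation}\label{eq:osc}
\osc(g)\le2\gamma\qquad(g\in\G).
\end{equation}
If $\gamma=0$, all actions always tie and the theorem is trivial, so assume $\gamma>0$. Apply Theorem~\ref{thm:upper} with $\omega=2s$, for which $\bar\sigma\le s/\mu+s$, and let $s\downarrow\gamma$. This proves the upper bounds, including the one for pseudo-regret.

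\subsubsection{Setup for the Lower Bounds}

We may assume that $\G$ is finite. To see this, shrink the closure of $\conv\G$ towards $\bar c\,\one$ by a factor $1-\delta$. The result is a compact subset of the relative interior of $\conv\G$. By compactness it lies in the relative interior of $\conv\G'$ for some finite $\G'\subseteq\G$, which is then balanced. A factorization of $\G'$ extends to $\conv\G'$ by taking convex combinations. So $\gamma(\G')\ge(1-\delta)\gamma(\G)$, and we can let $\delta\to0$ at the end.

For finite balanced $\G$, there is a distribution $P_0$ of full support with mean $\bar c\,\one$. Take $(U,p)$ from Lemma~\ref{lem:dual}(a). For $i$ in the support of $p$, set
\[
h_i(g)=\frac{U_{i,g}}{p_iP_0(g)},\qquad H=\max_{i,g}|h_i(g)|.
\]
Then
\begin{equation}\label{eq:h}
\sum_ip_ih_i(g)=0\quad\text{for all }g,\qquad\sum_ip_i\,\E_{P_0}[h_i(g)g_i]=\gamma .
\end{equation}

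Fix a protocol. In both constructions the gains are independent draws from $P_0$, so the messages are independent with laws $\nu_t=\M_tP_0$. Let $k_{t,g}$ be the density of $\M_t(g)$ with respect to $\nu_t$, and define
\[
u_{t,i}(z)=\E[h_i(g_t)\mid Z_t=z]=\frac1{p_i}\sum_gU_{i,g}k_{t,g}(z),\qquad I_t(z)=\sum_ip_iu_{t,i}(z)^2 .
\]
By \eqref{eq:h}, \eqref{eq:cert} and Lemma~\ref{lem:embed},
\begin{equation}\label{eq:u}
|u_{t,i}(z)|\le H,\qquad\sum_ip_iu_{t,i}(z)=0,\qquad\E I_t(Z_t)\le c_\mu .
\end{equation}

Fix $\alpha\in(0,1)$ and $m$. We will choose $D>0$ depending only on these, and set $\theta=\sqrt{D/(c_\mu T)}$. We take $T$ large, and in particular $\theta H\le1/2$. From here on, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$. They may depend on $\G,\mu,m,\alpha$, but they are uniform over protocols, rounds and histories. Each learner $j$ will advise a single action $i_{t,j}$ in round $t$.

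Since $c_\mu^{-1/2}\ge1/\mu-C_0/2$, it suffices to show that the iterated lower limits in the theorem are at least $\gamma/\sqrt{c_\mu}$ for $\Rind$ and at least $2\gamma/\sqrt{c_\mu}-2\gamma$ for $\Reg$.

\subsubsection{Data-Independent Learners}

Let $D=2(1-\alpha)\log m$, and draw $J$ uniformly from $[m]$. Given $J$ and the gains, draw all advice independently. For $j\ne J$ let $i_{t,j}\sim p$, and let $i_{t,J}=i$ with probability $p_i(1+\theta h_i(g_t))$. By \eqref{eq:h} this is a distribution, and learner $J$ has expected total gain $T(\bar c+\theta\gamma)$.

Let $\E_0$ refer to the law under which all advice is drawn from $p$, independently of the gains. Put
\[
L_{t,j}=\prod_{r<t}\big(1+\theta u_{r,i_{r,j}}(Z_r)\big),\qquad y_i=\E_{P_0}[h_i(g)\,g],\qquad S_t=\frac1m\sum_jL_{t,j}\,y_{i_{t,j}} .
\]
Given $J=j$, the joint law of $g_t$ and the meta-learner's observations before playing has density $L_{t,j}(1+\theta h_{i_{t,j}}(g_t))$ with respect to this law. The expected reward in round $t$ is therefore
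\[
\bar c+\theta\,\E_0\ip{x_t}{S_t}\le\bar c+\theta\,\E_0\|S_t\|_\infty .
\]
By independence across rounds, Taylor's theorem and \eqref{eq:u},
\[
\E_0L_{t,j}^{1+\alpha}\le\Big(1+\frac{\alpha(1+\alpha)}2\theta^2c_\mu+O(\theta^3)\Big)^T\le(1+o(1))\,m^{\alpha-\alpha^3}.
\]
Under $\E_0$ and given the messages, the summands of $S_t$ are independent. They are centered because $\sum_ip_iy_i=0$. The inequality of \citet{vbe} states that $\E|\sum_jY_j|^\rho\le2\sum_j\E|Y_j|^\rho$ for independent centered real $Y_j$ and $1\le\rho\le2$. Apply it conditionally to each coordinate, and use $\|y_i\|_\infty\le H$. For large $T$ this gives
\[
\E_0\|S_t\|_\infty^{1+\alpha}\le2nH^{1+\alpha}m^{-\alpha}\,\E_0L_{t,1}^{1+\alpha}\le3nH^{1+\alpha}m^{-\alpha^3}.
\]
Since $\theta T=\sqrt{(1-\alpha)/c_\mu}\sqrt{2T\log m}$, we conclude that
\[
\liminf_{T\to\infty}\frac{\Rind}{\sqrt{2T\log m}}\ge\sqrt{\frac{1-\alpha}{c_\mu}}\Big(\gamma-H\big(3nm^{-\alpha^3}\big)^{1/(1+\alpha)}\Big).
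\]
Now let $m\to\infty$ and then $\alpha\to0$.

\subsubsection{Data-Dependent Learners}\label{app:dep}

Let $\Lambda=(1+4\alpha^2)/8$ and $D=(1-\alpha)\log m/\Lambda$.

\medskip\noindent\textbf{The instance.} Give each learner an independent hidden bit $\zeta_j$, equal to $1$ with probability $1/(2e)$. Learner $j$ also keeps a score, starting from $b_{0,j}=1/(2e)$. It is \emph{active} in round $t$ if $b_{t-1,j}\le1/2$. Define its tilt by
\[
\xi_{t,j}=\frac{\zeta_j-b_{t-1,j}}{1-b_{t-1,j}}\ \text{ if it is active},\qquad\xi_{t,j}=0\ \text{ otherwise}.
\]
Using fresh independent coins, it advises $i_{t,j}=i$ with probability $p_i(1+\theta\xi_{t,j}h_i(g_t))$. After seeing $Z_t$, an active learner sets
\[
b_{t,j}=b_{t-1,j}\big(1+\theta u_{t,i_{t,j}}(Z_t)\big),
\]
and an inactive learner keeps its score. Scores stay positive, so $|\xi_{t,j}|\le1$.

The gains, hidden bits and coins can all be drawn before the game. Once they are fixed, each learner is a deterministic function of earlier messages. So this is a mixture of instances allowed in Section~\ref{sec:prelims}.

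Let $\mathcal H_t$ denote the messages and advice of rounds $1,\dots,t$. The scores $b_{t,j}$ are functions of $\mathcal H_t$. Let $\mathbb P$ be the law of $(\zeta,\mathcal H_T)$.

\medskip\noindent\textbf{Step 1: A nearby law with independent learners.} Given $(\zeta,\mathcal H_{t-1})$, the tuple $(Z_t,i_{t,1},\dots,i_{t,m})$ has density
\[
\E\Big[\prod_j\big(1+\theta\xi_{t,j}h_{i_j}(g_t)\big)\,\Big|\,Z_t=z\Big]
\]
at $(z,i_1,\dots,i_m)$ with respect to $\nu_t\otimes p^{\otimes m}$. The expectation here is over $g_t$ only. Define a law $\mathbb Q$ with the same distribution of $\zeta$ by replacing this density with
\[
\prod_j\big(1+\theta\xi_{t,j}u_{t,i_j}(z)\big).
\]
By \eqref{eq:u}, each factor averages to $1$ over $i_j\sim p$ for every $z$, so this is a probability density. Both densities equal $1+\theta\sum_j\xi_{t,j}u_{t,i_j}(z)+O(\theta^2)$. Their $\chi^2$ divergence, and hence their KL divergence, is $O(\theta^4)$. The chain rule and Pinsker's inequality give
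\begin{equation}\label{eq:tv}
\TV(\mathbb P,\mathbb Q)=O\big(\sqrt{T\theta^4}\big)=O(T^{-1/2}).
\end{equation}

Under $\mathbb Q$ the messages are independent with laws $\nu_t$, and they are independent of $\zeta$. Given all messages, the tuples $(\zeta_j,i_{1,j},\dots,i_{T,j})$ are independent and identically distributed over $j$.

Moreover, under $\mathbb Q$ and given $\mathcal H_t$, the hidden bits are independent with means $b_{t,j}$. This follows by induction on $t$. The likelihood of round $t$ is a product over $j$, and the factor of an inactive learner is $1$. For an active learner, $\xi_{t,j}$ has mean zero when $\zeta_j$ has mean $b_{t-1,j}$, so its factor averages to $1$. That factor equals $1+\theta u_{t,i_{t,j}}(Z_t)$ when $\zeta_j=1$. Bayes' rule thus gives exactly the score update. In particular,
\begin{equation}\label{eq:center}
\E_{\mathbb Q}[\xi_{t,j}\mid\mathcal H_{t-1}]=0 .
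\end{equation}

\medskip\noindent\textbf{Step 2: The meta-learner has no advantage.} The action $x_t$ is a function of $\mathcal H_{t-1}$ and the current advice $\mathbf i=(i_1,\dots,i_m)$. In the actual instance, given $(\zeta,\mathcal H_{t-1})$, the pair $(g_t,\mathbf i)$ has density $\prod_j(1+\theta\xi_{t,j}h_{i_j}(g))$ with respect to $P_0\otimes p^{\otimes m}$. Expanding the product gives
\[
\E\ip{x_t}{g_t}=\bar c+\theta\sum_j\E_{\mathbb P}[\xi_{t,j}F_{t,j}]+O(\theta^2),\qquad
F_{t,j}=\E_{(g,\mathbf i)\sim P_0\otimes p^{\otimes m}}\big[h_{i_j}(g)\ip{x_t(\mathcal H_{t-1},\mathbf i)}g\big].
\]
Here $F_{t,j}$ is a function of $\mathcal H_{t-1}$ with $|F_{t,j}|\le H$. By \eqref{eq:center}, $\E_{\mathbb Q}[\xi_{t,j}F_{t,j}]=0$. By \eqref{eq:tv}, the same expectation under $\mathbb P$ is $O(T^{-1/2})$. Summing over rounds,
\begin{equation}\label{eq:player}
\E\sum_t\ip{x_t}{g_t}=\bar c\,T+O(1).
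\end{equation}

\medskip\noindent\textbf{Step 3: Some planted learner stays hidden.} Say that learner $j$ \emph{survives} if $\zeta_j=1$ and it is active in every round. A survivor has $\xi_{t,j}=1$ for all $t$. Let $\mathcal E$ be the event that no learner survives.

Work under $\mathbb Q$, and condition on all messages and on $\zeta_j=1$. Write $u_{t,i}$ and $I_t$ for their values at $Z_t$. Up to the first time it exceeds $1$, the process $\log(2e\,b_{t,j})$ is distributed as a walk $Y_t$ with $Y_0=0$ and independent increments $\delta_t$. Here $\delta_t=\log(1+\theta u_{t,i})$ with probability $p_i(1+\theta u_{t,i})$. The learner survives if the walk never exceeds $1$. By \eqref{eq:u},
\[
|\delta_t|=O(\theta),\qquad\E\delta_t=\tfrac12\theta^2I_t+O(\theta^3),\qquad\E\delta_t^2=\theta^2I_t+O(\theta^3).
\]

We use the principal eigenfunction of Brownian motion with drift on an interval, as is customary for absorbed processes \citep[see, e.g.,][]{kesten}. Let
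\[
\psi(y)=e^{-y/2}\sin(\alpha(1-y)),\qquad\mathcal J=[1-\pi/\alpha,\,1].
\]
Then $0\in\mathcal J$, and $0\le\psi\le e^{\pi/(2\alpha)}$ on $\mathcal J$. Outside $\mathcal J$ but within distance $1$ of it, $\psi\le0$. Differentiation gives $\frac12(\psi''+\psi')=-\Lambda\psi$. By Taylor's theorem, uniformly over $y\in\mathcal J$,
\[
\E\psi(y+\delta_t)=e^{-\Lambda\theta^2I_t}\psi(y)+O(\theta^3).
\]
Put $\Psi_t=\E[\psi(Y_t)\mathbf 1\{Y_0,\dots,Y_t\in\mathcal J\}]$. A path that first leaves $\mathcal J$ at time $t$ has $\psi(Y_t)\le0$. Therefore
\[
\Psi_t\ge\E[\psi(Y_t)\mathbf 1\{Y_0,\dots,Y_{t-1}\in\mathcal J\}]\ge e^{-\Lambda\theta^2I_t}\Psi_{t-1}-O(\theta^3).
\]
Iterating from $\Psi_0=\sin\alpha$ gives
\[
\Psi_T\ge\sin\alpha\cdot\exp\Big(-\Lambda\theta^2\sum_tI_t\Big)-O(T^{-1/2}).
\]
The walk stays in $\mathcal J$ with probability at least $e^{-\pi/(2\alpha)}\Psi_T$.

As a function of the independent messages, $\theta^2\sum_tI_t(Z_t)$ has mean at most $D$ and variance $O(1/T)$. By Chebyshev's inequality it is at most $D+1$ with probability $1-O(1/T)$. Given such messages, the learners survive independently under $\mathbb Q$. Each does so with probability at least
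\[
\frac{e^{-\pi/(2\alpha)}\sin\alpha}{2e}\,e^{-\Lambda(D+1)}-o(1)=\kappa_\alpha m^{\alpha-1}-o(1),
\]
where $\kappa_\alpha>0$ depends only on $\alpha$. Together with \eqref{eq:tv}, this yields
\begin{equation}\label{eq:survive}
\mathbb P(\mathcal E)\le\exp(-\kappa_\alpha m^\alpha)+o(1).
\end{equation}

\medskip\noindent\textbf{Step 4: A survivor collects its advantage.} Return to the actual instance. By \eqref{eq:osc}, the variable $g_{t,i_{t,j}}-\ip p{g_t}$ lies in $[-2\gamma,2\gamma]$. By \eqref{eq:h}, its mean given $\zeta$ and all earlier rounds is $\theta\gamma\xi_{t,j}$. Hence
\[
\sum_tg_{t,i_{t,j}}=\sum_t\ip p{g_t}+\theta\gamma\sum_t\xi_{t,j}+N_j,
\]
where $N_j$ is a sum of martingale differences. By Hoeffding's lemma, \eqref{eq:max} applies to it with $V=4\gamma^2T$. The quantity $\max_j\sum_t\xi_{t,j}$ equals $T$ outside $\mathcal E$ and is at least $-T$ on $\mathcal E$. So
\[
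\E\max_j\sum_tg_{t,i_{t,j}}\ge\bar c\,T+\theta\gamma T\big(1-2\mathbb P(\mathcal E)\big)-2\gamma\sqrt{2T\log m}.
\]
Subtract \eqref{eq:player}, and use \eqref{eq:survive} and $\theta T=\sqrt{DT/c_\mu}$. All error terms are uniform over protocols, so
\[
\liminf_{T\to\infty}\frac{\Reg}{\sqrt{2T\log m}}\ge\frac{2\gamma}{\sqrt{c_\mu}}\sqrt{\frac{1-\alpha}{1+4\alpha^2}}\,\big(1-2e^{-\kappa_\alpha m^\alpha}\big)-2\gamma .
\]
Letting $m\to\infty$ and then $\alpha\to0$ proves the theorem with $C=C_0+2$. \qed

\end{document}
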